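# How Deep Particle Message Passing Can Go on a Hypergraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle-based hypergraph message passing combines attraction, repulsion, an Allen–Cahn force and Brownian noise, with the aim of making networks deep. We determine how deep these dynamics can go on all hypergraphs of bounded degree and bounded hyperedge size. Let $K_\eta$ be the smallest size of the largest component that can be achieved by deleting an $\eta$ fraction of the $N$ nodes. A network with bounded parameters can retain $\Omega(N)$ bits of its input at a diverging depth $T$ if and only if $\log T=O(K_\eta)$ for some $\eta>0$. The upper bound covers first-order and second-order systems, any fixed width, and general smooth hyperedge energies of bounded curvature. The matching lower bound needs only one channel, pairwise attraction and the Allen–Cahn force. On planar and molecular hypergraphs, every such network therefore forgets almost all of its input at a depth independent of $N$, although its Dirichlet energy stays positive. On every expander, some attractive network classifies linearly many arbitrarily labeled nodes at exponential depth.

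## 1 Introduction

Deep message passing networks tend to lose what their input features say about the nodes. For diffusive layers this is the over-smoothing phenomenon [3], and it is usually measured by the decay of the Dirichlet energy. Ma, Yi, Liò, Jin and Wang [1], building on [2], proposed Hypergraph Atomic Message Passing (HAMP) as a remedy. Nodes are particles subject to attraction, repulsion, a double-well force and noise, in a first-order version (HAMP-I) or a second-order version (HAMP-II).

The analysis in [1] bounds the Dirichlet energy from below for noiseless systems whose interaction signs already agree with a given two-group partition. A remark asserts that separation also holds with noise. This leaves the motivating question open: *up to what depth does the output still carry the input?*

The Dirichlet energy cannot answer that question, because noise alone keeps it positive. We measure the mutual information between input and output instead. Reading a separate label at each of linearly many nodes requires linearly many bits, so we ask when that much information survives. The contributions are as follows.

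- We characterize the attainable depths on every sequence of bounded hypergraphs. They are exponential in one combinatorial quantity, the fragmentation scale.
- We prove that beyond this depth every first-order or second-order network forgets, for every choice of weights, input encoding and readout.
- We construct, on the given hypergraph, a one-channel attractive network that attains this depth. Repulsion, width, higher-order energies and second-order dynamics can affect constants, but they do not change which depths are attainable.
- On every expander, we obtain a constant-rate memory with exponential lifetime that tolerates adversarial corruption of a constant fraction of its input.

## 2 Preliminaries

**Hypergraphs.** A hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ with $N$ nodes is *$\Delta$-bounded* if each node lies in at most $\Delta$ hyperedges and each hyperedge has at most $\Delta$ nodes. Its clique expansion $G$ joins two nodes when they share a hyperedge. The degrees of $G$ are at most $b:=\Delta^2$.

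**Fragmentation Scale.** For $0<\eta<1$, let $K_\eta(\mathcal H)$ be the least integer $K\ge1$ such that deleting some set of at most $\eta N$ nodes from $G$ leaves only components with at most $K$ nodes. A sequence is *hyperfinite* [8] if $K_\eta$ is bounded along it for every $\eta$.

**Notation.** We write $\mathrm{KL}$ for relative entropy, $\mathrm{Ent}$ for Shannon entropy and $h_2$ for binary entropy, all in nats. The positive constants $c,C$ may change from line to line.

## 3 Message Passing based on Noisy Particle Dynamics

**Fields.** Each node has an attribute $p_i\in\mathbb R^d$. A *network with parameters $(d,L,\delta,\epsilon)$*, where $\delta,\epsilon>0$, consists of an energy

$$F(p)=\sum_{e\in\mathcal E}F_e\big((p_i)_{i\in e}\big)+\sum_{i\in\mathcal V}\sum_{l=1}^dW(p_{i,l}),\qquad W(u)=\frac\delta4(u^2-1)^2,$$

and the dynamics

$$\mathrm dp=-\nabla F(p)\,\mathrm dt+\epsilon\,\mathrm dB_t.\tag{1}$$

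Each $F_e$ is smooth, with $|\nabla F_e(0)|\le L$ and $\|\nabla^2F_e\|\le L$ everywhere. This includes the energies of [1] with fixed symmetric coefficients of either sign. It also allows channel mixing and non-pairwise interactions. Time plays the role of depth.

**First-order and Second-order Systems.** In HAMP-I the attribute is the feature, and the state is $\xi_t=x(t)=p(t)$. In HAMP-II the attribute is the velocity: $v=p$ and $\mathrm dx=v\,\mathrm dt$. The state is then $\xi_t=(x(t),v(t))$, and we assume $|x_i(0)|\le L$.

**Attractive Networks.** A network is *attractive* if $d=1$ and (1) has the form

$$\mathrm dp_i=\Big[\sum_jw_{ij}(p_j-p_i)+\delta p_i(1-p_i^2)\Big]\mathrm dt+\epsilon\,\mathrm dB_{i,t},\tag{2}$$

with weights $w_{ij}=w_{ji}\ge0$ supported on the edges of $G$.

**Retained Information.** Fix a network and a random input $\xi_0$ independent of the noise. The information retained at depth $T$ is the mutual information $I_T=I(\xi_0;\xi_T)$.

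## 4 Theory of the Depth Limit

**Definition 4.1.** An attractive network *holds* a set $Q\subset\mathcal V$ up to depth $T$ with error $\gamma$ if, for every labeling $y\in\{\pm1\}^Q$, there is a law for $p(0)$ under which

$$\mathbb E\sum_{i\in Q}(p_i(t)-y_i)^2\le\gamma|Q|\qquad\text{for all }0\le t\le T.$$

The same weights must serve all $2^{|Q|}$ labelings. The readout $\operatorname{sign}x_i(t)$ then has expected accuracy at least $1-\gamma$ on $Q$. For HAMP-II with $x(0)=0$ and $t>0$, this follows by applying Jensen's inequality to $x(t)/t$.

**Theorem 4.2 (Depth limit).** *Let $\mathcal H_n$ be $\Delta$-bounded hypergraphs with $N_n$ nodes, let $T_n\to\infty$, and fix $\epsilon>0$. The following are equivalent, where the parameters $d,L,\delta$ may not depend on $n$.*

*(a) $\log T_n=O(K_\eta(\mathcal H_n))$ for some $\eta>0$.*

*(b) Some HAMP-I networks and inputs satisfy $\liminf I_{T_n}/N_n>0$.*

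*(c) Some HAMP-II networks and inputs satisfy $\liminf I_{T_n}/N_n>0$.*

*(d) There is $c>0$ such that, for every $\gamma>0$, some attractive networks hold sets of at least $cN_n$ nodes up to depth $T_n$ with error $\gamma$, for all large $n$.*

In particular, some diverging depth is attainable exactly when the sequence is not hyperfinite. The theorem follows from the first two propositions below. All proofs are in the appendices.

**Why Does a Deep Network Forget?** Conditionally on the deleted nodes, the remaining pieces relax independently, in a time exponential in their size. The deleted nodes account for only $O(1)$ units of relative entropy each.

**Proposition 4.3 (Forgetting).** *There is $C=C(\Delta,d,L,\delta,\epsilon)$ such that every HAMP-I or HAMP-II network with these parameters on a $\Delta$-bounded hypergraph satisfies, for every input and every $0<\eta<1$,*

$$I_T\le C\eta N\qquad\text{whenever}\qquad T\ge\eta^{-2}e^{CK_\eta(\mathcal H)}.$$

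Suppose that independent uniform labels on a set $Q$ are encoded in the input in any way. By the Fano and Pinsker inequalities, every readout has expected accuracy at most $\frac12+\sqrt{I_T/(2|Q|)}$. Forgetting thus forces classification down to chance.

**Why Can an Attractive Network Remember?** A hypergraph that resists fragmentation contains a large piece with weak expansion. Inside that piece we find a minor of high degree whose small subgraphs are sparse. An entropy argument selects a subgraph of the minor with exponentially many labelings in which each vertex agrees with a clear majority of its neighbours. Sparsity turns these local majorities into energy barriers of order $K_\eta$.

**Proposition 4.4 (Remembering).** *For all $\Delta,\eta$ there is $c>0$ with the following property. For all $A,\gamma,\epsilon>0$ there are $L,\delta,K_0$ such that every $\Delta$-bounded $\mathcal H$ with $K_\eta(\mathcal H)\ge K_0$ carries an attractive network with parameters $(1,L,\delta,\epsilon)$ that holds a set of at least $cN$ nodes up to depth $e^{AK_\eta(\mathcal H)}$ with error $\gamma$.*

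The inputs in this proposition are random perturbations of label vectors. When the fragmentation scale is linear, the perturbation may be adversarial.

**Proposition 4.5 (Corrupted inputs).** *For all $\Delta,\eta$ there is $c>0$, and for all $\gamma,\epsilon>0$ there are then $L,\delta,c',N_0>0$, with the following property. Every $\Delta$-bounded $\mathcal H$ with $N\ge N_0$ and $K_\eta(\mathcal H)\ge\eta N$ carries an attractive network with parameters $(1,L,\delta,\epsilon)$ and a set $Q$ of at least $cN$ nodes such that each $y\in\{\pm1\}^Q$ has an extension $s\in\{\pm1\}^{\mathcal V}$ satisfying*

$$\mathbb P\Big(\sum_{i\in Q}(p_i(t)-y_i)^2\ge\gamma|Q|\Big)\le e^{-c'N}$$

*for every input with $|p(0)-s|^2\le c'N$ and every $1\le t\le e^{c'N}$.*

**Remark 4.6 (The Dirichlet energy does not detect forgetting).** By Lemma B.1, each coordinate of the drift in (1) is bounded in $L^2$ at times $t\ge1$. Comparing noise and drift over $[t-h,t]$ gives $\|p_i(t)-p_j(t)\|_{L^2}\ge\epsilon\sqrt{2h}-Ch$ for $i\ne j$, $t\ge2$ and $h\le1$. So every HAMP-I network has expected Dirichlet energy at least a constant per edge of $G$ at all depths $t\ge2$, even after it has forgotten its input.

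**Remark 4.7 (The Allen–Cahn force is needed).** If $\delta=0$ in (2), then $F$ is convex. The laws at depth $T$ started from $p$ and $p'$ then have relative entropy at most $|p-p'|^2/(2\epsilon^2T)$ [9]. Inputs with bounded variance per node retain only $O(N/T)$ information, on any hypergraph.

## 5 Examples

All hypergraphs in this section are $\Delta$-bounded, and $T\ge2$.

**Planar Hypergraphs.** If the incidence graph is planar, or excludes a fixed minor, repeated use of the separator theorem [12] gives $K_\eta=O(\eta^{-2})$. Every network satisfies $I_T\le CN(\log T)^{-1/2}$.

**Molecular Hypergraphs.** Suppose that the nodes are points of $\mathbb R^3$ with bounded density and that hyperedges have bounded diameter. Cutting along a randomly shifted cubic grid gives $K_\eta=O(\eta^{-3})$. Every network satisfies $I_T\le CN(\log T)^{-1/3}$.

**Expanders.** If $G$ has edge expansion bounded below, then $K_\eta\ge\eta N$ for small $\eta$. The attainable depths are exactly those with $\log T=O(N)$, and Proposition 4.5 applies.

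## 6 Related Work

**Deep Graph and Hypergraph Networks.** The particle systems studied here come from [1, 2]. Related energy and reaction–diffusion analyses of over-smoothing appear in [4, 5]. Baranwal [6] studies the statistical benefit of depth in sparse block models. Without noise, a strong double well pins every sign pattern on every graph [7]. Our results identify the hypergraphs on which exponentially many patterns can survive noise.

**Memories and Codes.** The proof of Proposition 4.3 combines the free-energy method of Holley [13] with the partition idea of Bravyi, Poulin and Terhal [14]. The closest structural result is by Baspin [15]. He shows that codes of large rate and distance force expanding subgraphs, and that every expander hosts a linear code of dimension and distance $\Omega(N/\log N)$. Lemma A.1 is the standard peeling argument also used there. Those results do not treat dynamics.

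Expander codes [16] give thermal memories with multi-spin interactions [17] and pairwise networks of exponential capacity [18], on suitably chosen graphs. A recent two-dimensional model has stretched-exponentially many metastable states [19]. In the present paper the graph is arbitrary, the rate is constant, and the lower bound uses only attractive pairs.

**Stable Partitions and Minors.** Partitions with local majority margins have been studied on random graphs by moment methods [20, 21]. Lemma A.3 works on deterministic graphs by passing to a subgraph. Lemma A.2 draws on two known ideas: building minors from random walks [23] and randomly sparsifying a power of an expander [24]. Small entropy dissipation as a description of long-lived states is developed in [22].

## 7 Conclusion

The depth available to noisy particle message passing is exponential in the fragmentation scale of the hypergraph. Attraction and the Allen–Cahn force suffice to reach it.

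**Limitations.** The theorem concerns the continuous, weight-tied gradient system (1) at a fixed positive noise level. The layers implemented in [1] also contain activations and re-inject the input, and the upper bound does not cover those additions. Nor does it cover position-dependent coefficients in HAMP-II. Some structural restriction is necessary, since non-reversible noisy automata can store information even on a line [25]. The lower bound uses encoded inputs and weights obtained by a probabilistic argument. Its constants are large, and we make no claim that training finds these weights.

## References

[1] Y. Ma, K. Yi, P. Liò, S. Jin, Y. G. Wang. How particle system theory enhances hypergraph message passing. arXiv:2505.18505.

[2] Y. Wang, K. Yi, X. Liu, Y. G. Wang, S. Jin. ACMP: Allen-Cahn message passing with attractive and repulsive forces for graph neural networks. *ICLR*, 2023.

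[3] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.

[4] F. Di Giovanni, J. Rowbottom, B. P. Chamberlain, T. Markovich, M. M. Bronstein. Understanding convolution on graphs via energies. arXiv:2206.10991.

[5] Z. Zhou, M. Zhou, Y. Chen, D. Zhao, X. Qi, G. Yan. From diffusion to reaction-diffusion: a dynamical-systems view of oversmoothing in hypergraph neural networks. arXiv:2607.15773.

[6] A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten-Stigum dichotomy. arXiv:2607.16676.

[7] Y. van Gennip, N. Guillen, B. Osting, A. L. Bertozzi. Mean curvature, threshold dynamics, and phase field theory on finite graphs. arXiv:1307.0045.

[8] G. Elek. The combinatorial cost. *Enseign. Math.*, 2007.

[9] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

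[10] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.

[11] G. Lawler, A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 1988.

[12] N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 1990.

[13] R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.*, 1971.

[14] S. Bravyi, D. Poulin, B. Terhal. Tradeoffs for reliable quantum information storage in 2D systems. *Phys. Rev. Lett.*, 2010.

[15] N. Baspin. On combinatorial structures in linear codes. arXiv:2309.16411.

[16] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 1996.

[17] B. Placke, G. M. Sommers, N. P. Breuckmann, T. Rakovszky, V. Khemani. Expansion creates spin-glass order in finite-connectivity models. arXiv:2507.13342.

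[18] R. Chaudhuri, I. Fiete. Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. *NeurIPS*, 2019.

[19] S. Balasubramanian, M. Davydova, T.-C. Lin, R. Thorngren. A thermally and perturbatively stable classical spin model in two dimensions. arXiv:2610.22548.

[20] Y. Dandi, D. Gamarnik, L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. Preprint, 2023.

[21] D. Minzer, A. Sah, M. Sawhney. On perfectly friendly bisections of random graphs. *Ann. Probab.*, 2024.

[22] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

[23] M. Krivelevich, R. Nenadov. Complete minors in graphs without sparse cuts. *Int. Math. Res. Not.*, 2021.

[24] G. Kun. Expanders have a spanning Lipschitz subgraph with large girth. Preprint, 2013.

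[25] P. Gács. Reliable cellular automata with self-organization. *J. Stat. Phys.*, 2001.

## A Construction of the Network

A graph is *$(\alpha,K)$-expanding* if at least $\alpha|S|$ edges leave every set $S$ of at most $K$ vertices. Throughout, $0<\alpha<1$.

**Lemma A.1.** *Suppose that $G$ has at most $N$ vertices, and that deleting any set of at most $2\alpha N$ vertices leaves a component larger than $K$. Then $G$ has an $(\alpha,K)$-expanding induced subgraph with more than $\alpha N$ vertices.*

*Proof.* While the current graph has a set $S$ violating expansion, add the outer neighbours of $S$ to a set $Z$, and remove both them and $S$. At the end, $|Z|\le\alpha N$ and the remainder is expanding. Deleting $Z$ and the remainder from $G$ leaves components of size at most $K$. Hence the remainder has more than $\alpha N$ vertices. ∎

**Lemma A.2 (A locally sparse minor).** *For all $b,\alpha$ and every integer $D\ge1$ there is $R$ with the following property. Every $(\alpha,K)$-expanding graph with $n$ vertices, degrees at most $b$, and $K\ge R$ has a minor $M$ such that:*

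1. *$M$ has at least $n/R$ vertices, and its branch sets have at most $R$ vertices;*
2. *$M$ has girth at least $5$ and degrees in $[D,80D]$;*
3. *every set $S$ of at most $K/R$ vertices of $M$ spans at most $2|S|$ edges.*

*Proof.* Let $\Pi$ be the symmetric lazy transition matrix with $\Pi(u,v)=1/(2b)$ on edges. Cheeger's inequality for killed chains [11] shows that its restriction to any set of at most $K$ vertices has norm at most $\rho=1-\alpha^2/(8b^2)$.

Let $\ell$ be a large integer and $K'=K/(b+1)^{2\ell}$. We will take $R\ge(b+1)^{2\ell}$, so $K'\ge1$. If $|S|\le K'$, walks of at most $2\ell$ steps from $S$ stay in a set of size at most $K$. Therefore

$$\Pi^j(u,v)\le\rho^j\quad(j\le2\ell),\qquad\sum_{u,v\in S}\Pi^\ell(u,v)\le\rho^\ell|S|\quad(|S|\le K').\tag{3}$$

Put $q=\ell^{-3}$ and $\lambda=4D/q$. Asymptotic notation refers to $\ell\to\infty$ and is uniform in the graph.

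*A random multigraph.* Give a walk $\omega=(\omega_0,\dots,\omega_\ell)$ the weight $\Pi(\omega)=\prod_j\Pi(\omega_j,\omega_{j+1})$. The walks that visit a given vertex at a given position have total weight $1$. Independently, make each vertex a *hub* with probability $q$, and mark each walk with probability $\lambda\Pi(\omega)\le\lambda\rho^\ell<1$.

A marked walk whose endpoints are distinct hubs is *active*. The active walks are the edges of a multigraph $M_0$ on the hubs. Their expected number is $(4D-o(1))nq$.

The *arm* of $\omega$ at $\omega_0$ consists of the positions $j\le\ell/3$. Its arm at $\omega_\ell$ consists of the positions $j\ge2\ell/3$. Discard an active walk $\omega$ if any of the following holds:

- (i) its two arms visit a common vertex;
- (ii) another active walk has the same endpoints;
- (iii) $\omega_i=\omega'_j$ for another active walk $\omega'$, and the positions $i,j$ do not lie in arms at the same hub;
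- (iv) one of its endpoints has degree greater than $80D$ in $M_0$.

By (3), the expected losses from (i) and (ii) are at most $4Dnq(\ell+1)^2\rho^{\ell/3}$ and $4Dnq\cdot2\lambda\rho^\ell$.

For (iii), the walks meeting a fixed $\omega$ have total weight at most $(\ell+1)^2$. So pairs with no common endpoint contribute at most $4Dnq\cdot\lambda q^2(\ell+1)^2$. For pairs with exactly one common endpoint $u$, count positions from $u$. There are four choices of orientation, and the contribution is at most

$$4\lambda^2q^3\sum_u\sum_{\max(i,j)>\ell/3}\Pi^{i+j}(u,u)\le64D^2nq(\ell+1)^2\rho^{\ell/3}.$$

All these losses are $o(nq)$.

Given that $\omega$ is active, the expected number of other active walks at either specified endpoint is at most $8D+2\lambda\rho^\ell$. By Markov's inequality, (iv) has conditional probability at most $1/5+o(1)$. We are left with a simple graph of maximum degree at most $80D$, with at least $(3.2D-o(1))nq$ edges in expectation.

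*Short cycles and dense sets.* There are at most $4^k$ rooted plane trees on $k$ vertices. Embedding them edge by edge shows that the expected number of $k$-vertex subtrees of $M_0$ is at most $nq\,4^k(8D)^{k-1}$. A given path is closed by another marked walk with probability at most $2\lambda\rho^\ell$. Hence the expected number of hubs on cycles of length $3$ or $4$ is $o(nq)$.

Given a subtree on $k\le K'$ hubs, (3) bounds the probability of at least $k$ further marked walks between these hubs by $(\lambda\rho^\ell k)^k/k!\le(e\lambda\rho^\ell)^k$. So the expected number of hubs in connected sets of some size $k\le K'$ that span more than $2k$ edges is at most

$$nq\sum_{k\ge2}k\,(32eD\lambda\rho^\ell)^k=o(nq).$$

Delete both kinds of hubs. This costs $o(nq)$ of the remaining edges in expectation. It gives girth at least $5$ and, by summing over components, the sparsity property.

For large $\ell$, some outcome now has $\#\text{edges}-D\cdot\#\text{vertices}\ge2Dnq$. Repeatedly deleting vertices of degree less than $D$ does not decrease this quantity. The resulting graph $M$ has degrees in $[D,80D]$ and at least $nq/20$ vertices.

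*Branch sets.* For a vertex $u$ of $M$, let $C_u$ be the set visited by the arms at $u$ of the retained walks. These sets are connected, and they are disjoint by (i) and (iii).

Each retained walk from $u$ to $v$ has a segment from $C_u$ to $C_v$ whose interior avoids both sets. The interior positions lie in neither arm. By (iii), the interior vertices therefore lie on no other retained walk. Add them to the branch set of $u$. This realizes $M$ as a minor with branch sets of size at most $80D(\ell+1)$. Fix $\ell$ and take $R$ large enough. ∎

Given a labeling $s$ of a graph by $\pm1$, the *margin* of a vertex $v$ is $\sum_{u\sim v}s_us_v$. The labeling is *stable* if all margins are at least $5$. An edge *agrees* if its endpoints have equal labels.

**Lemma A.3 (Many stable labelings).** *If $D$ is a sufficiently large absolute constant, every graph $M$ with $n$ vertices, girth at least $5$ and degrees in $[D,80D]$ has a subgraph with at least $\exp(D^{-1/4}n/2)$ stable labelings.*

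*Proof.* We first choose a random labeling, and then a subgraph on which it is stable. The subgraph will reveal only a small part of the entropy of the labeling.

Let $q=D^{-1/4}$. Choose independent $z_v\in\{-1,0,1\}$ with $\mathbb P(z_v=1)=\mathbb P(z_v=-1)=q/2$, and put $h_v=\sum_{u\sim v}z_u$. Define

$$V_1=\{v:z_v\ne0\},\qquad V_2=\{v:z_v=0,\ |h_v|\ge5\}.$$

Set $s_v=z_v$ on $V_1$ and $s_v=\operatorname{sign}h_v$ on $V_2$. Let $M_1$ be the bipartite subgraph between $V_1$ and $V_2$.

Let $h$ be a sum of between $D-1$ and $80D$ of the $z_u$. Except with probability $e^{-cqD}$, it has $\Theta(qD)$ nonzero terms. Conditioning on their number and using Stirling's formula gives

$$\mathbb P(|h|\le4)\le CD^{-3/8},\qquad\mathbb P(h\in\{4,5\})\ge cD^{-3/8}.\tag{4}$$

*Defects.* Call a vertex of $M_1$ *defective* if its margin is below $5$ or it has fewer than $16$ agreeing edges. We claim that each $v$ is defective with probability at most $\zeta=e^{-cD^{1/4}}$.

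A vertex of $V_2$ has margin $|h_v|\ge5$. It can be defective only if it has fewer than $32$ neighbours in $V_1$, which has probability at most $e^{-cqD}$.

Now condition on $z_v=1$; the case $z_v=-1$ is symmetric. A neighbour $u$ contributes $Y_u=\mathbf 1_{\{u\in V_2\}}\operatorname{sign}h_u$ to the margin of $v$. These variables are independent because the girth is at least $5$. Writing $h_u=1+h$, we obtain from (4) that $\mathbb P(Y_u=1)\ge1/3$ and

$$\mathbb EY_u=(1-q)\big[\mathbb P(h\ge4)-\mathbb P(h\le-6)\big]=(1-q)\mathbb P(h\in\{4,5\})\ge cD^{-3/8}.$$

Hoeffding's inequality proves the claim.

*Repair.* Let $X$ be the number of defective vertices. Repeatedly remove a vertex with at most four agreeing edges in the current graph. If $r$ vertices are removed, they meet at most $4r$ agreeing edges in total. Their agreeing degrees in $M_1$ therefore sum to at most $8r$. At least half of them are defective, so $r\le2X$.

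At every remaining vertex that is defective or adjacent to a removed vertex, delete all disagreeing edges. Such a vertex keeps at least five agreeing edges. The margins of the other vertices do not decrease. Thus $s$ is stable on the resulting graph $M'$, and at most $CD^2X$ edges of $M_1$ have been lost.

*Entropy.* Let $\Xi$ record the complement of $V_1\cup V_2$, the removed vertices with their $z$-values, and the lost edges. A random subset of a set of size at most $m$, with expected size at most $\vartheta m$ and $\vartheta\le1/2$, has entropy at most $mh_2(\vartheta)$. Hence, as $D\to\infty$,

$$\frac{\mathrm{Ent}(\Xi)}n\le h_2(CD^{-3/8})+h_2(2\zeta)+2\zeta\log3+40D\,h_2(CD\zeta)=o(q).$$

The pair $(V_1,\Xi)$ determines $M'$. Together with $s|_{M'}$, it determines $z$. Since $\mathrm{Ent}(z\mid V_1)=qn\log2$, we get $\mathrm{Ent}(s|_{M'}\mid V_1,\Xi)\ge qn/2$. Some value of $M'$ therefore has at least $e^{qn/2}$ stable labelings. ∎

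**Lemma A.4 (Energy barriers).** *For all $b,\alpha$ there is $R\ge1$ with the following property. Every $(\alpha,K)$-expanding graph with $n$ vertices, degrees at most $b$, and $K\ge R$ has vertex sets $Q\subset U$ with $|Q|\ge n/R$, and weights $w_{ij}\in[0,R]$ on its edges within $U$, such that every $y\in\{\pm1\}^Q$ extends to some $s\in\{\pm1\}^U$ satisfying*

$$\sum_{i\in S,\ j\in U\setminus S}w_{ij}s_is_j\ge\frac{|S|}R\qquad\text{for all }S\subset U\text{ with }|S|\le K/R.\tag{5}$$

*Proof.* Apply Lemmas A.2 and A.3. Let $U$ be the union of the branch sets of $M'$. Give weight $80D+1$ to the edges of a spanning tree of each branch set. For each edge of $M'$, give weight $1$ to one edge joining the corresponding branch sets. All other weights are zero. Extend each stable labeling of $M'$ to be constant on branch sets.

Suppose that $S$ contains $k_1$ branch sets entirely and meets $k_2$ others. For the union of the first $k_1$ sets, stability and sparsity show that the sum in (5) is at least $5k_1-2\cdot2k_1=k_1$. Each partially met set adds at least $80D+1$ through a cut tree edge. It changes the contribution of the unit edges by at most $80D$. The sum is thus at least $k_1+k_2\ge|S|/R$.

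There are at least $e^{cn}$ such labelings of $U$. By the Sauer–Shelah lemma, a family of more than $e^{h_2(\vartheta)n}$ labelings of at most $n$ points, with $\vartheta\le1/2$, realizes all labelings of some set larger than $\vartheta n$. Take this set as $Q$ and enlarge $R$. ∎

## B Analysis of the Dynamics and Proofs

Put $\beta=2/\epsilon^2$. Let $\pi\propto e^{-\beta F}$ be the invariant law of (1), and let $P_t$ be its semigroup. Define

$$J(\nu)=\int\Big|\nabla\log\frac{\mathrm d\nu}{\mathrm d\pi}\Big|^2\mathrm d\nu.$$

We use the following standard facts.

**(F1) Entropy and log-Sobolev inequalities [9].** Along (1), $\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\nu_t\|\pi)=-J(\nu_t)/\beta$. A $\kappa$-strongly log-concave measure satisfies $\mathrm{KL}\le J/(2\kappa)$, with $J$ taken relative to that measure. A bounded perturbation of the potential multiplies the constant by at most the exponential of its oscillation. The inequality tensorizes. Lebesgue probability densities satisfy $\int f\log f\le\frac12\int|\nabla\log f|^2f$.

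**(F2) Harnack inequalities [9, 10].** If $\nabla^2F\succeq-\kappa$ with $\kappa\ge1$, then for bounded $f\ge0$,

$$\mathrm{KL}\big(P_1(p,\cdot)\|P_1(p',\cdot)\big)\le2\beta\kappa|p-p'|^2,\qquad(P_1f(p))^2\le e^{2\beta\kappa|p-p'|^2}P_1(f^2)(p').$$

**(F3) Girsanov's bound.** Let $X$ solve (1), and let $Y$ solve (1) with an additional adapted drift $r_t$. The path law of $Y$ has relative entropy at most $\mathrm{KL}(Y_0\|X_0)+\frac\beta4\mathbb E\int|r_t|^2\mathrm dt$ with respect to that of $X$.

### B.1 Forgetting

In this subsection constants depend only on $\Delta,d,L,\delta,\epsilon$.

**Lemma B.1.** *For every input, $\mathbb E|p_i(t)|^6\le C(1+t^{-3})$. Also, $\mathbb E_\pi|p_i|^6\le C$.*

*Proof.* It suffices to consider deterministic inputs. Let $u(t)=\max_i\mathbb E|p_i(t)|^6$. The hyperedge forces grow at most linearly. Itô's formula and the inequalities of Young and Jensen give

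$$\frac{\mathrm d}{\mathrm dt}\mathbb E|p_i|^6\le C(1+u)-c\,\mathbb E|p_i|^8\le C(1+u)-c\big(\mathbb E|p_i|^6\big)^{4/3}.$$

Thus $u'\le C(1+u)-cu^{4/3}$ almost everywhere, which gives the first bound. The second follows by starting from $\pi$. ∎

**Lemma B.2.** *Suppose that the components of $G-Z$ have at most $K$ nodes. For $t\ge1$, the law $\nu$ of $p(t)$ satisfies*

$$\mathrm{KL}(\nu\|\pi)\le e^{CK}J(\nu)+C|Z|.$$

*Proof.* The chain rule gives

$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu_Z\|\pi_Z)+\mathbb E_\nu\mathrm{KL}\big(\nu(\cdot\mid p_Z)\|\pi(\cdot\mid p_Z)\big).\tag{6}$$

Each hyperedge meets at most one component of $G-Z$. So $\pi(\cdot\mid p_Z)$ is a product over components.

Write $W=W_0+W_1$, where $W_0''\ge\Delta L+1$ and $W_1$ is bounded. For example, take $W_1(u)=2(\delta+\Delta L+1)r^2\cos(u/r)$ with $r$ large. The Hessian of $\sum_eF_e$ is at least $-\Delta L$. Each factor is therefore a strongly log-concave measure perturbed by a potential of oscillation at most $CK$, uniformly in $p_Z$. By (F1), the second term of (6) is at most $e^{CK}J(\nu)$.

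For the first term, (F1), Jensen's inequality and Lemma B.1 give

$$\int\nu_Z\log\nu_Z\le\tfrac12\mathbb E_\nu|\nabla_Z\log\nu|^2\le J(\nu)+\beta^2\mathbb E_\nu|\nabla_ZF|^2\le J(\nu)+C|Z|.$$

Let $\partial Z$ be the set of outer neighbours of $Z$. Each $F_e-F_e(0)$ grows at most quadratically. Bounding the numerator and the normalizer of the conditional density gives

$$-\log\pi(p_Z\mid p'_{Z^c})\le C\sum_{i\in Z}(1+|p_i|^4)+C\sum_{j\in\partial Z}|p'_j|^2.$$

We have $\pi_Z(p_Z)=\mathbb E_{p'\sim\pi}\pi(p_Z\mid p'_{Z^c})$. Jensen's inequality and Lemma B.1 now yield $-\mathbb E_\nu\log\pi_Z\le C|Z|$. Adding the bounds proves the lemma. ∎

*Proof of Proposition 4.3.* For any fixed probability measure $\mu$,

$$I_T\le\sup_{\xi}\mathrm{KL}\big(\operatorname{Law}(\xi_T\mid\xi_0=\xi)\,\|\,\mu\big).$$

It therefore suffices to bound this relative entropy for deterministic inputs. Let $K=K_\eta(\mathcal H)$, and let $\nu_t$ be the law of $p(t)$.

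Lemma B.1 at time $1$, (F2) and joint convexity give $\mathrm{KL}(\nu_2\|\pi)\le CN$. By (F1) and Lemma B.2,

$$\mathrm{KL}(\nu_t\|\pi)\le C\eta N+CN\exp\big(-(t-2)e^{-CK}\big)\qquad(t\ge2).$$

This is at most $C\eta N$ for $t\ge T_1:=2+e^{CK}\log(1/\eta)$. The claim for HAMP-I follows.

For HAMP-II, we must also erase the information accumulated in $x(T_1)$. Lemma B.1 and Minkowski's inequality give $\|x_i(T_1)\|_{L^6}\le CT_1$. Suppose that $T_2:=T-T_1\ge T_1^2/\eta$. On $[T_1,T]$, define

$$\phi(t)=\frac{6(t-T_1)(T-t)}{T_2^3},\qquad u(t)=v(t)+\phi(t)x(T_1).$$

The function $\phi$ has integral $1$ and vanishes at both ends. Hence $u(T_1)=v(T_1)$ and

$$\xi_T=\Big(\int_{T_1}^Tu(t)\,\mathrm dt,\ u(T)\Big).\tag{7}$$

The process $u$ solves (1) with additional drift $r=\phi'x(T_1)+\nabla F(u)-\nabla F(v)$. We have $\|u_i-v_i\|_{L^6}\le CT_1/T_2\le C$. The hyperedge forces are Lipschitz and $W'$ is cubic, so Hölder's inequality and Lemma B.1 give $\|r_i\|_{L^2}\le CT_1/T_2$.

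By (F3), the relative entropy of $u$ with respect to the stationary solution is at most $C\eta N+CNT_1^2/T_2\le C\eta N$. Apply the fixed map (7) to both path laws. The required condition on $T_2$ follows from $T\ge\eta^{-2}e^{CK}$ after enlarging $C$. ∎

### B.2 Remembering

Multiplying $F$ by $\Lambda$ is equivalent to multiplying $\beta$ by $\Lambda$ and running time $\Lambda$ times faster. We may therefore choose a large constant $\beta$ and analyze

$$\mathrm dX=-\nabla F(X)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB,\qquad F(x)=\frac12\sum_{\{i,j\}}w_{ij}(x_i-x_j)^2+\sum_{i\in U}W(x_i).$$

With $\Lambda=\beta\epsilon^2/2\ge1$, the process $p(t)=X(\Lambda t)$ is then an attractive network with the prescribed noise $\epsilon$. From now on, $\pi$, $P_t$ and $J$ refer to $X$. Nodes outside $U$ receive zero weights and do not affect $X$.

**Lemma B.3 (A long-lived state).** *Let a graph on $U$ have $m$ vertices, degrees at most $b$ and weights in $[0,R]$. Suppose that $s$ satisfies (5), with $K\ge4bR$. There are $C,c_1>0$, depending only on $b,R$, such that for all $\delta,\beta\ge C$ some probability measure $\nu$ satisfies*

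$$\max_i\mathbb E_\nu(x_i-s_i)^2\le\tau:=C\Big(\frac1{\beta\delta}+\frac1{\delta^2}+e^{-c_1\beta}\Big),\tag{8}$$

$$J(\nu)\le Cm\,e^{-c_1\beta K},\tag{9}$$

$$\nu(|x-s|^2\ge r)\le e^{Cm(1+\beta/\delta)-c_1\beta r}+e^{-\beta K}\qquad(r>0).\tag{10}$$

*Moreover, $\nabla\log(\mathrm d\nu/\mathrm d\pi)$ is smooth and bounded.*

*Proof.* Put $a=bR$. Fix a smooth function $\theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1/2]$ and satisfies $\theta(u)+\theta(-u)=1$. Since $\theta\ge0$ and $\theta''$ is bounded, $(\theta')^2\le C\theta$.

For $\sigma\in\{\pm1\}^U$, let $\mathcal Z_\sigma$ be the mass of the measure $\prod_i\theta(\sigma_ix_i)e^{-\beta F(x)}\mathrm dx$. Write $\mathbb E_\sigma$ for expectation under its normalization.

*Step 1: amplitudes.* Fix $\Gamma\subset U$, condition on the coordinates outside $\Gamma$, and put $u=(x-\sigma)|_\Gamma$. Up to a constant, the energy is

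$$\Phi(u)=\frac\delta4\sum_{i\in\Gamma}u_i^2(2\sigma_i+u_i)^2+\mathcal Q(u)-\langle h,u\rangle.$$

Here $\mathcal Q$ is a quadratic form with $0\le\mathcal Q(u)\le a|u|^2$. The field is $h_i=\sum_jw_{ij}(\tilde x_j-\sigma_i)$, where $\tilde x$ equals $\sigma$ on $\Gamma$ and $x$ elsewhere.

On the support of the measure, $|2\sigma_i+u_i|\ge1/2$. Hence $\Phi(u)\ge\delta|u|^2/32-8|h|^2/\delta$.

On the cube $|u_i|\le(\beta\delta)^{-1/2}\le1/2$, the cutoffs equal $1$ and $\Phi(u)+\langle h,u\rangle\le3\delta|u|^2$. By symmetry of the cube, the conditional normalizer is at least $(2e^{-3}(\beta\delta)^{-1/2})^{|\Gamma|}$. A Gaussian integral now gives

$$\mathbb E_\sigma\big[e^{\beta\delta|u|^2/64}\mid x_{U\setminus\Gamma}\big]\le C^{|\Gamma|}e^{8\beta|h|^2/\delta}.\tag{11}$$

Let $\tau_0=\max_{\sigma,i}\mathbb E_\sigma(x_i-\sigma_i)^2$, which is finite. Applying Jensen's inequality to (11) for a single site gives

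$$\tau_0\le\frac C{\beta\delta}+\frac{512a^2(8+2\tau_0)}{\delta^2}.$$

For large $\delta$, this implies $\tau_0\le C((\beta\delta)^{-1}+\delta^{-2})$. In particular, for large $\delta$ and $\beta$,

$$|\mathbb E_\sigma x_ix_j-\sigma_i\sigma_j|\le\frac1{2aR}.\tag{12}$$

*Step 2: a Peierls estimate.* A *cluster* of $\sigma$ is a component of $\{i:\sigma_i\ne s_i\}$ in the graph of positive weights. Let $S$ be a cluster with $|S|\le K/R$. Write $\sigma^S$ and $x^S$ for the vectors obtained by changing signs on $S$.

On each edge of positive weight leaving $S$, we have $\sigma_i\sigma_j=-s_is_j$. By (5) and (12),

$$\mathbb E_\sigma[F(x^S)-F(x)]=2\sum_{i\in S,\,j\notin S}w_{ij}\mathbb E_\sigma x_ix_j\le-|S|/R.$$

A change of variables gives $\mathcal Z_{\sigma^S}/\mathcal Z_\sigma=\mathbb E_\sigma e^{-\beta(F(x^S)-F(x))}$. Jensen's inequality yields

$$\mathcal Z_\sigma\le e^{-\beta|S|/R}\mathcal Z_{\sigma^S}.\tag{13}$$

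Let $k=\lfloor K/(2bR)\rfloor$. Let $\Omega$ consist of the configurations whose clusters all have size at most $k$. Correcting any set of errors preserves membership in $\Omega$. Put

$$\mathcal Z=\sum_{\sigma\in\Omega}\mathcal Z_\sigma,\qquad g(x)=\sum_{\sigma\in\Omega}\prod_i\theta(\sigma_ix_i),\qquad\nu_0(\mathrm dx)=\mathcal Z^{-1}g(x)e^{-\beta F(x)}\mathrm dx.$$

To sample from $\nu_0$, choose $\sigma\in\Omega$ with probability $\mathcal Z_\sigma/\mathcal Z$, and then sample $x$ according to $\mathbb E_\sigma$.

At most $(eb)^l$ connected sets of size $l$ contain a given vertex. So, for large $\beta$, (13) gives

$$\mathbb P(i\text{ lies in a cluster of size at least }j)\le\sum_{l\ge j}(eb)^le^{-\beta l/R}\le e^{-\beta j/(2R)}\qquad(j>0).\tag{14}$$

Taking $j=1$ and using Step 1 proves (8) for $\nu_0$.

Let $n(\sigma)$ be the number of errors in $\sigma$. Correcting one cluster at a time in (13) gives $\mathbb P(n(\sigma)\ge r/16)\le2^me^{-\beta r/(16R)}$. Taking $\Gamma=U$ in (11), where $|h_i|\le2a$, gives

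$$\mathbb P(|x-\sigma|^2\ge r/4)\le C^m\exp\big(32\beta a^2m/\delta-\beta\delta r/256\big).$$

Since $|x-s|^2\le2|x-\sigma|^2+8n(\sigma)$, inequality (10) holds for $\nu_0$ without its last term.

*Step 3: Fisher information.* Write $\sigma^i=\sigma^{\{i\}}$, and define

$$\Omega_i=\{\sigma\in\Omega:\sigma_i=s_i,\ \sigma^i\notin\Omega\},\qquad g_i(x)=\sum_{\sigma\in\Omega_i}\prod_{j\ne i}\theta(\sigma_jx_j).$$

The configurations in $\Omega\setminus\Omega_i$ come in pairs that differ only at $i$. Thus $g-\theta(s_ix_i)g_i$ is nonnegative and independent of $x_i$. It follows that $(\partial_ig)^2\le Cg\,g_i$. Moreover,

$$\int g_ie^{-\beta F}\mathrm dx=\sum_{\sigma\in\Omega_i}(\mathcal Z_\sigma+\mathcal Z_{\sigma^i}).\tag{15}$$

If $\sigma\in\Omega_i$, some neighbour of $i$ lies in a cluster of $\sigma$ of size at least $k/b$. By (14), the terms $\mathcal Z_\sigma$ in (15) sum to at most $b\,e^{-\beta k/(2bR)}\mathcal Z$.

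The cluster $S$ of $\sigma^i$ containing $i$ satisfies $k<|S|\le bk+1\le K/R$. Correcting it gives an element of $\Omega$, and this map is injective for fixed $S$. By (13), the terms $\mathcal Z_{\sigma^i}$ sum to at most $e^{-\beta k/(2R)}\mathcal Z$.

Finally, let $\nu\propto(g+\kappa)\pi$ with $\kappa>0$. Its logarithmic density relative to $\pi$ has a smooth bounded gradient, and

$$J(\nu)\le C\mathcal Z^{-1}\sum_i\int g_ie^{-\beta F}\mathrm dx.$$

This proves (9). As $\kappa\to0$, the measure $\nu$ converges to $\nu_0$ in total variation and in second moments. A sufficiently small $\kappa$ gives (8) and (10). ∎

**Lemma B.4.** *Start $X$ from the measure $\nu$ of Lemma B.3. There is a coupled process $Y$, with $Y_t\sim\nu$ for all $t$, such that*

$$\mathbb E|X_t-Y_t|^2\le e^{(2\delta+1)t}J(\nu),\qquad\|\operatorname{Law}(X_t)-\nu\|_{\mathrm{TV}}^2\le tJ(\nu).\tag{16}$$

*Proof.* Give $Y$ the same initial value and noise as $X$, and the additional drift $r=\beta^{-1}\nabla\log(\mathrm d\nu/\mathrm d\pi)$. Then $Y$ is stationary with law $\nu$, and $\mathbb E|r(Y_t)|^2=J(\nu)/\beta^2$. Since $\nabla^2F\succeq-\delta$,

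$$\frac{\mathrm d}{\mathrm dt}|X-Y|^2\le(2\delta+1)|X-Y|^2+|r(Y)|^2.$$

Grönwall's inequality gives the first bound. The second follows from (F3) and Pinsker's inequality. ∎

The first bound in (16) is useful only for times of the order of the barrier. The second reaches exponential times, but only on components that are not too large. The next proof shows that one of them always suffices.

*Proof of Proposition 4.4.* Put $\alpha=\eta/4$ and $K=K_\eta(\mathcal H)-1$, and take $R$ from Lemma A.4. Choose $\delta$ and $\beta$ large enough that Lemma B.3 applies, $\tau\le\gamma/4$, $c_1\beta\ge2A+2$ and $\Lambda\ge1$. Define

$$K^+=\lceil e^{(A+1)K}\rceil,\qquad T=\Lambda e^{A(K+1)}.$$

We must control $X_t$ for $t\le T$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in the hypergraph, the labeling and $t\le T$.

*Case 1: deleting any set of at most $\eta N/2$ nodes leaves a component larger than $K^+$.* Apply Lemmas A.1 and A.4 with $K^+$ in place of $K$. They give $U,Q,w$ with $|Q|\ge\alpha N/R$. Given $y$, choose its extension $s$ and start from the corresponding $\nu$. Since $T=o(K^+)$, (9) and (16) give $\mathbb E|X_t-Y_t|^2=o(1)N$. Hence

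$$\mathbb E\sum_{i\in Q}(X_{t,i}-y_i)^2\le2\tau|Q|+o(1)N.\tag{17}$$

*Case 2: deleting some set $Z$ of at most $\eta N/2$ nodes leaves components of size at most $K^+$.* By the definition of $K$, deleting at most $\eta N/2$ further nodes leaves a component larger than $K$. Apply Lemmas A.1 and A.4 to $G-Z$ at scale $K$. Again $|Q|\ge\alpha N/R$.

Given $y$, choose its extension $s$. Each component of the weighted graph has at most $K^+$ nodes and inherits (5). Start each component independently from its own measure $\nu$ given by Lemma B.3.

For $t\le1$, sum the first bound in (16) over the components to obtain (17). For $1\le t\le T$, the total variation distance $\chi$ on each component satisfies

$$\chi^2\le CTK^+e^{-c_1\beta K}=o(1).$$

A maximal coupling, Hölder's inequality and Lemma B.1 give $\mathbb E(X_{t,i}-s_i)^2\le\tau+C\chi^{2/3}$ for every $i$, with $C$ independent of $K$ and $N$. So (17) holds in this case too.

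Since $|Q|\ge\alpha N/R$, the right side of (17) is at most $\gamma|Q|$ for large $K$. The constant $c=\alpha/R$ depends only on $\Delta$ and $\eta$. ∎

*Proof of Proposition 4.5.* For large $N$, we have $K:=K_\eta(\mathcal H)-1\ge\eta N/2$. Apply Lemmas A.1 and A.4 with $\alpha=\eta/4$. Given $y$, choose $s$ and apply Lemma B.3 to all of $U$. Extend $s$ arbitrarily outside $U$. Let

$$\mathcal A=\{x\in\mathbb R^U:|x-s|^2\ge\gamma|Q|\}.$$

By (9) and (10), there is $c_2=c_2(\Delta,\eta,\gamma)>0$ such that, for all sufficiently large $\delta$ and $\beta$,

$$\nu(\mathcal A)\le2e^{-c_2\beta N},\qquad J(\nu)\le CNe^{-4c_2\beta N}.$$

For large $N$ and $t\le e^{c_2\beta N}$, inequality (16) gives $\mathbb P_\nu(X_t\in\mathcal A)\le3e^{-c_2\beta N}$.

Let $t\ge1$ and $|x-s|^2\le\tau N$. By (8), the points $x'$ with $|x'-s|^2\le2\tau N$ have $\nu$-measure at least $1/2$. Each satisfies $|x-x'|^2\le6\tau N$. Apply (F2) to $f=P_{t-1}\mathbf 1_{\mathcal A}$, use $f^2\le f$, and average over these $x'$. This gives

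$$\mathbb P_x(X_t\in\mathcal A)^2\le6\exp\big(-(c_2-12\delta\tau)\beta N\big).$$

Now $\delta\tau=C(\beta^{-1}+\delta^{-1}+\delta e^{-c_1\beta})$. Choosing first $\delta$ and then $\beta$ large makes this at most $c_2/24$. Thus $\mathbb P_x(X_t\in\mathcal A)\le3e^{-c_2\beta N/4}$. Rescale time by $\Lambda$ and take $c'$ small enough. ∎

### B.3 The Depth Limit

*Proof of Theorem 4.2.* If (a) holds, then $K_\eta(\mathcal H_n)\to\infty$, and $T_n\le e^{AK_\eta(\mathcal H_n)}$ for some $A$. Proposition 4.4 gives (d).

Assume (d), and take $\gamma=1/4$. Choose $y$ uniformly, choose $p(0)$ from the corresponding law, and set $x(0)=0$ in HAMP-II. In both systems, $\xi_{T_n}$ determines the signs of $p(T_n)$. Data processing and Fano's inequality give

$$I_{T_n}\ge I(y;\xi_{T_n})\ge cN_n\big(\log2-h_2(1/4)\big).$$

This proves (b) and (c).

Finally, suppose that (b) or (c) holds, so that $I_{T_n}\ge\kappa N_n$ for some $\kappa>0$ and all large $n$. Choose $\eta$ with $C\eta<\kappa$, where $C$ is the constant of Proposition 4.3. That proposition forces

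$$\log T_n\le CK_\eta(\mathcal H_n)+2\log(1/\eta).$$

Since $K_\eta\ge1$, this is (a). ∎
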